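# Deciding the Fritz John Conditions with the Cone of Tangents over Semialgebraic Sets

Claude

*Autonomous unpublished manuscript*

We ask for which closed sets $X$ the Fritz John conditions, stated with the cone of tangents to $X$, are necessary at a given point for every program with $k$ equality constraints and any number of inequalities. For semialgebraic $X$ we study whether an algorithm can answer this question. If the functions are differentiable near the point, there is an algorithm exactly when $k$ is even or $k=1$. For odd $k\ge3$ there is none even for sets that are Clarke regular at the point. If the functions are of class $C^r$, $1\le r<\infty$, there is an algorithm exactly when $k\le1$. For $C^\infty$, analytic and polynomial functions the question is undecidable when $k\ge2$, and the case $k=1$ is left open. The algorithms come from necessary and sufficient conditions on $X$.

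## 1. INTRODUCTION

A first order theory of constrained minima has to replace the set over which one minimizes by a cone. A larger cone gives a stronger necessary condition, and much of the theory is a search for the largest cone that may be used.

Let $X$ be a subset of the Euclidean space $E_n$ containing the origin, and let P denote the problem
$$\text{minimize } f(x)\quad\text{subject to}\quad x\in X,\quad g_i(x)\le0\ (i=1,\dots,m),\quad h_j(x)=0\ (j=1,\dots,k).$$
Let $T^*(X)$ be the polar of the cone of tangents to $X$ at the origin. When the origin is a local solution, one would like to find a nonzero $(u_0,u,v)$ with

(i) $-\big[u_0\nabla f(0)+\sum u_i\nabla g_i(0)+\sum v_j\nabla h_j(0)\big]\in T^*(X)$,

(ii) $u_0\ge0$ and $u\ge0$,

(iii) $u_ig_i(0)=0$ for each $i$.

At an interior point of $X$ this is the theorem of Mangasarian and Fromovitz [1], which Halkin [2] proved without continuity of the derivatives. Bazaraa and Goode [3] gave such conditions for general $X$ in terms of the smaller cone of interior directions, assumed convex. They showed that the cone of tangents cannot always take its place [3, Section 2, Remark 5]. A closed example is $X=\{x:|x_2|\ge x_1^2\}$ with $f(x)=x_1$ and $h(x)=x_2$.

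Many conditions on $X$ are known to be sufficient for (i)–(iii). Some rest on fixed point theorems, such as those obtained from the tents of Boltyanskii [4] or the approximating cones of Palladino and Rampazzo [5]. Another, for continuously differentiable functions, is regularity in the sense of Clarke [6]. Sussmann [7] discusses the two approaches, and Bressan [8] showed that they cannot be combined freely. Motta, Palladino and Rampazzo [9] recently gave a class of sets whose Clarke cones are approximating cones in the sense of [5].

It is natural to want a verifiable condition that is also necessary. For the Kuhn–Tucker conditions one exists. Gould and Tolle [10], and then Bazaraa and Goode [3], reduced their validity for all objective functions to an inclusion between cones. For polynomial constraints this inclusion can be checked by an algorithm. Our main result, stated in Section 2, shows that there is no such test for (i)–(iii) once two smooth equality constraints are allowed. It also gives the exact values of $k$ for which a test exists, for differentiable functions and for each finite order of smoothness. Section 3 proves the negative statements. Section 4 gives necessary and sufficient conditions and derives the algorithms from them.

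The closest earlier work is that of Franek and Krčál [11]. They ask whether a piecewise linear system remains solvable under all continuous perturbations of a prescribed size, and they reduce this to the extension of maps into spheres. That reduction, and the resulting distinction between even and odd numbers of equations, are theirs. They rest on theorems of Čadek, Krčál, Matoušek, Vokřínek and Wagner [12] and of Vokřínek [13], which we also use. Smooth constraints need other arguments, since for two equations the problem of [11] is decidable and ours is not. For $C^1$ functions we use a way of defining multiplication by word equations that goes back to Büchi and Senger [14]; for free groups see Ciobanu and Garreta [15]. For smoother functions we encode a map into $S^2$ in the gradient of one component of an implicit function.

## 2. THE MAIN RESULT

From now on $X$ is a closed subset of $E_n$ containing the origin. The inner product is written $x\cdot y$, and $S^{k-1}$ is the unit sphere of $E_k$. The cone of tangents and its polar are
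$$T(X)=\{\lim\lambda_jx_j: x_j\in X,\ x_j\to0,\ \lambda_j>0\},\qquad T^*(X)=\{y: y\cdot\xi\le0\text{ for all }\xi\in T(X)\}.$$
The set $X$ is *Clarke regular* at the origin if, whenever $\xi\in T(X)$, $x_j\to0$ in $X$ and $\lambda_j\downarrow0$, there are $\xi_j\to\xi$ with $x_j+\lambda_j\xi_j\in X$.

A set is *semialgebraic* if it is defined by a Boolean combination of polynomial inequalities. The input of an algorithm will be such a description with rational coefficients. We use Tarski's theorem freely: quantifiers over real variables can be eliminated by an algorithm, so first order sentences about the reals are decidable [16].

Let $\mathcal D$ be the set of functions differentiable at every point of some neighborhood of the origin, and let $\mathcal P$ be the set of polynomials. A *class* is a set $\mathcal C$ with $\mathcal P\subset\mathcal C\subset\mathcal D$. A map is of class $\mathcal C$ if its components are.

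DEFINITION. The set $X$ has property $\mathrm{FJ}(k,\mathcal C)$ if a nonzero $(u_0,u,v)$ satisfying (i)–(iii) exists whenever $f,g,h$ are of class $\mathcal C$, $h$ has $k$ components, and the origin is a local solution of P. The number $m$ is arbitrary.

We first remove $f$ and $g$ from this definition. Let $K$ be the closed convex hull of $T(X)$, let $V$ be its linear span, and let $\operatorname{ri}K$ be its relative interior. A *$k$-test* is a pair $(L,\xi)$, where $L:E_n\to E_k$ is linear, $L(V)=E_k$, and $\xi\in\operatorname{ri}K$ is a unit vector with $L\xi=0$. Put
$$N(\xi,\varepsilon)=\{x\in X:\ 0<\xi\cdot x\le\varepsilon,\ \ |x-(\xi\cdot x)\xi|\le\varepsilon\,\xi\cdot x\}.$$
A map $h$ *spoils* the test if $h(0)=0$, $Dh(0)=L$, and $h$ has no zero in $N(\xi,\varepsilon)$ for some $\varepsilon>0$. The last condition says that $\xi\notin T(X\cap h^{-1}(0))$.

PROPOSITION. *$X$ has property $\mathrm{FJ}(k,\mathcal C)$ if and only if no $k$-test is spoiled by a map of class $\mathcal C$.*

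*Proof.* Suppose the origin is a local solution without multipliers. Discard the inactive inequalities, and let $G$ and $L$ be the derivatives of $(f,g)$ and $h$ at the origin. The convex cone $\{(Gx+c,Lx):x\in K,\ c\ge0\}$ has polar $\{0\}$, so it is the whole space. Hence $L(K)=E_k$, and some $\xi\in K$ satisfies $L\xi=0$ and $G\xi<0$ componentwise.

Since $L(\operatorname{ri}K)=\operatorname{ri}L(K)=E_k$, the kernel of $L$ contains a point of $\operatorname{ri}K$. Add a small positive multiple of it to $\xi$ and normalize. This gives a test with $G\xi<0$. If $\xi$ were tangent to $X\cap h^{-1}(0)$, there would be feasible points arbitrarily near the origin with a smaller value of $f$. So $h$ spoils the test.

Conversely, let $h$ spoil $(L,\xi)$. Choose a linear $g$ with $g(\xi)<0$ such that $\{g\le0\}$ is a narrow cone about $\xi$, and let $f(x)=-\xi\cdot x$. The origin is then an isolated feasible point. If (i) and (ii) hold, the linear function $u_0f+u\cdot g+v\cdot L$ is nonnegative on $K$. Evaluation at $\xi$ gives $u_0=0$ and $u=0$. Now $v\cdot L$ is nonnegative on $K$ and vanishes at a relative interior point. It therefore vanishes on $V$, and $v=0$. ∎

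THEOREM 1. *Fix $k\ge0$, and let the input be a closed semialgebraic set $X$ containing the origin.*

(a) *$\mathrm{FJ}(k,\mathcal D)$ is decidable if and only if $k$ is even or $k=1$.*

(b) *For each integer $r\ge1$, $\mathrm{FJ}(k,C^r)$ is decidable if and only if $k\le1$.*

(c) *If $k\ge2$ and $\mathcal P\subset\mathcal C\subset C^2$, then $\mathrm{FJ}(k,\mathcal C)$ is undecidable.*

The negative statements hold in the following stronger form.

THEOREM 2. *In each of the following cases, $\mathrm{FJ}(k,\mathcal C)$ is undecidable among the closed semialgebraic sets $X\subset E_n$ for which $T(X)$ is a linear subspace of dimension $k+1$:*

(a) *$\mathcal C=\mathcal D$, $k\ge3$ is odd, $n=k^2+5k-2$, and $X$ is required to be Clarke regular at the origin;*

(b) *$\mathcal C=C^1$, $k\ge2$, and $n=k+6$;*

(c) *$\mathcal P\subset\mathcal C\subset C^2$, $k\ge2$, and $n=k+13$.*

Theorem 2 is proved in Section 3, and the proof of Theorem 1 is completed in Section 4. We first record some consequences and one limitation.

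1. By the proposition, $\mathrm{FJ}(0,\mathcal C)$ holds exactly when $T(X)$ is convex. This is decidable, so the difficulty comes from the equality constraints.

2. Let $d=\dim V\ge1$. There are no $k$-tests for $k\ge d$. If $k<d-1$, appending a suitable linear function to $L$ and $h$ turns a spoiled $k$-test into a spoiled $(k+1)$-test. Thus $\mathrm{FJ}(d-1,\mathcal C)$ is equivalent to the validity of (i)–(iii) for all $k$ at once. For a fixed $d$, this is decidable for $\mathcal D$ exactly when $d$ is odd or $d=2$. For $C^r$ with $r$ finite, it is decidable exactly when $d\le2$.

3. In each case of Theorem 2 the proof shows that the sets having the property cannot even be listed by an algorithm. So every sufficient condition for (i)–(iii) that is verified by finite, mechanically checkable certificates misses some sets on which (i)–(iii) are valid. This applies to any notion of approximating cone that has such certificates.

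4. By Clarke's multiplier rule [6, Theorem 6.1.1], the sets in Theorem 2(a) all have property $\mathrm{FJ}(k,C^1)$. What is undecidable for them is whether continuity of the derivatives can be dropped.

5. The existence of a spoiling polynomial map of a given degree is a first order statement. Hence no computable function of the description of $X$ bounds the least degree of such a map when one exists. This is so already for two equations in fifteen variables.

6. We do not know whether $\mathrm{FJ}(1,\mathcal C)$ is decidable for $C^\infty$, analytic or polynomial functions.

## 3. PROOF OF THEOREM 2

We need five lemmas. The first describes the sets used in all three cases.

Let $k\ge2$, let $Z\subset E_l$ be nonempty, compact and semialgebraic, and let $\Gamma\subset E_k\times Z$ be closed and semialgebraic. Assume that

(S) each point of $S^{k-1}$ has a neighborhood $\Omega$ in $S^{k-1}$ and a continuous map $\sigma:\Omega\to Z$ such that $(s\theta,\sigma(\theta))\in\Gamma$ for all $\theta\in\Omega$ and $s\ge2$.

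Write the points of $E_{1+k+l}$ as $x=(t,y,w)$, and put $\xi_0=(1,0,0)$. For integers $i,j\ge2$ define
$$X_{ij}(\Gamma)=\{(t,\,t^iy,\,t^jp):t>0,\ (y,p)\in\Gamma\}\ \cup\ \{(t,y,0):t\le0,\ y\in E_k\}.$$

LEMMA 1. *The set $X=X_{ij}(\Gamma)$ is closed and semialgebraic, and $T(X)=E_{1+k}\times\{0\}$. If a map of class $\mathcal D$ spoils a $k$-test $(L,\xi)$, then $\xi=\xi_0$.*

*Proof.* On $X$ we have $w=O(|t|^j)$. It follows that $X$ is closed and that $T(X)$ lies in $V=E_{1+k}\times\{0\}$.

Let $\xi\ne\xi_0$ be a unit vector of $V$, and consider the small nonzero $x=(t,y,0)$ with $x/|x|$ near $\xi$. If $\xi=-\xi_0$, put $\chi(x)=x$. Otherwise the $y$-component of $\xi$ is nonzero, and we use (S) to put
$$\chi(x)=\big(t,\ y,\ \max(t,0)^j\,\sigma(y/|y|)\big).$$
In both cases $\chi$ is continuous, takes values in $X$, and satisfies $\chi(x)=x+o(|x|)$. So $\xi\in T(X)$. Since $T(X)$ is closed, it equals $V$.

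Now let $(L,\xi)$ be a test with $\xi\ne\xi_0$, and let $h$ be of class $\mathcal D$ with $h(0)=0$ and $Dh(0)=L$. Let $J:E_k\to V$ be a linear right inverse of $L$. For small fixed $\delta>0$, the continuous maps
$$y\mapsto\lambda^{-1}h\big(\chi(\lambda(\xi+Jy))\big)$$
converge to the identity uniformly on $|y|\le\delta$ as $\lambda\downarrow0$. By Brouwer's theorem they have zeros for small $\lambda$. Thus $h$ has a zero in every $N(\xi,\varepsilon)$. ∎

If $(L,\xi_0)$ is a test, then $L$ is invertible on the space of the variable $y$. After multiplying a spoiling map by a constant matrix, we may therefore assume that
$$h(t,y,w)=y+L'w+o(|x|).\tag{1}$$

We use the following result [12, Theorem 1.1(a)]. *For each even $d\ge2$, no algorithm decides, given a finite simplicial complex $M$ of dimension at most $2d$, a subcomplex $A$, and a simplicial map $\varphi:A\to S^d$, whether $\varphi$ extends continuously to $M$.*

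The triple $(M,A,\varphi)$ can be normalized without changing the answer. We may suppose $A$ is nonempty. Join its components by new arcs, added to both $A$ and $M$ and mapped to edge paths. Discard the components of $M$ that miss $A$, and subdivide barycentrically. Then $M$ and $A$ are connected, and a simplex lies in $A$ whenever its vertices do. Embed $M$ in $E_{2d+1}$ with rational vertices. By radial projection, regard $\varphi$ as a semialgebraic map into the unit sphere. By the homotopy extension property, $\varphi$ extends if it is homotopic in $E_{d+1}\setminus\{0\}$ to the restriction of a nonvanishing map on $M$.

LEMMA 2. *From a normalized triple with $\varphi:A\to S^{k-1}$ one can construct $\Gamma$ satisfying* (S), *with $Z=M\times SO(k)$, such that $X=X_{23}(\Gamma)$ is Clarke regular at the origin and has property $\mathrm{FJ}(k,\mathcal D)$ if and only if $\varphi$ does not extend.*

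*Proof.* Give the vertices of $A$ the value 1. List the other vertices in order of increasing edge distance from $A$, and give them strictly decreasing rational values in $(0,1)$. Let $\rho:M\to[0,1]$ be the linear interpolation. Then $\rho^{-1}(1)=A$.

The face of a simplex on which $\rho$ is largest is a vertex or lies in $A$. From any point of the simplex, move to that face by transferring the other barycentric weights to one of its vertices. Then follow rising edges to $A$. Along this path $\rho$ increases, per unit length, by at least a fixed positive constant. Hence the sets $\{\rho\ge s\}$, $0\le s\le1$, are Lipschitz in $s$ for the Hausdorff distance.

For $y\in E_k$ define a nonempty compact subset of $Z$ by
$$\Phi(y)=\{(z,R):\rho(z)\ge|y|\}\qquad\text{if }|y|\le1,$$
$$\Phi(y)=\big\{(z,R):z\in A,\ \big|R\varphi(z)+y/|y|\big|\ge\min(|y|-1,\,1)\big\}\qquad\text{if }|y|\ge1.$$
The formulas agree when $|y|=1$. The gap opened by the second formula is modelled on the classical examples of continuous set-valued maps without continuous selections [17].

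The second formula confines $R\varphi(z)$ to a spherical cap whose center and angular radius are Lipschitz in $y$. A plane rotation moves $R\varphi(z)$ to any unit vector $\theta$ while moving $R$ by $\sqrt2\,|\theta-R\varphi(z)|$ in $E_{k^2}$. So $\Phi$ is Lipschitz on $E_k$. It is also constant along rays in the region $|y|\ge2$.

Let $\Gamma$ be the graph of $\Phi$. For (S), fix $z_0\in A$ and choose $R(\theta)$ locally continuously with $R(\theta)\varphi(z_0)=\theta$.

The set $X$ is the graph of the set-valued map $\Psi$ given by $\Psi(t,y)=t^3\Phi(y/t^2)$ for $t>0$ and $\Psi(t,y)=\{0\}$ for $t\le0$. For $t>0$ its Lipschitz constant in $y$ is $O(t)$. Its local Lipschitz constant in $t$ is $O(t^2)$. Indeed, $\Phi(y/t^2)$ varies with $t$ only when $|y|\le2t^2$, and there $y/t^2$ has speed at most $4/t$. So the Lipschitz constant of $\Psi$ on a ball about the origin tends to zero with the radius. Since $T(X)=E_{1+k}\times\{0\}$, this gives Clarke regularity.

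Suppose that $h$ of class $\mathcal D$ spoils a test. By Lemma 1 we may assume that (1) holds and that $h$ has no zero in $N(\xi_0,\varepsilon)$. Let $I$ be the identity matrix. For small $t>0$ the set $N(\xi_0,\varepsilon)$ contains the points
$$(t,0,t^3(z,I))\quad(z\in M)\qquad\text{and}\qquad(t,s\varphi(z),t^3(z,I))\quad(z\in A,\ 0\le s\le\varepsilon t/2).$$
Evaluating $h$ on them gives a nonvanishing map on $M$ and a nonvanishing homotopy of its restriction to $A$. At $s=\varepsilon t/2$ the value differs from $s\varphi(z)$ by $o(t)$, so the final map is homotopic to $\varphi$. Hence $\varphi$ extends.

Conversely, let $\tilde\varphi:M\to S^{k-1}$ extend $\varphi$. Choose a bounded smooth map $Q:E_l\to E_k$ with $|Q(z,R)-R\tilde\varphi(z)|<1/4$ on $Z$. Put
$$h(t,y,w)=y+3t^2Q(w/t^3)\quad(t>0),\qquad h(t,y,w)=y\quad(t\le0).$$
Since $h-y=O(t^2)$, this map is differentiable everywhere, and $Dh(0)$ is the projection on $y$. Suppose it vanishes at a point $(t,t^2y,t^3(z,R))$ of $X$ with $t>0$. Then $y=-3Q(z,R)$, so $|y|>2$. The definition of $\Phi$ gives $z\in A$ and $\big|R\varphi(z)-Q/|Q|\big|\ge1$. But this distance is less than $1/2$. So $h$ spoils a test, and the proposition finishes the proof. ∎

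For smooth constraints we interchange the two scales. Say that a map $e:Z\to E_k$ *avoids* $\Gamma$ if $(e(p),p)\notin\Gamma$ for all $p\in Z$.

LEMMA 3. *Suppose $\Gamma$ contains every $(y,p)\in E_k\times Z$ with $|y|\ge1$, so that* (S) *holds, and let $X=X_{32}(\Gamma)$.*

(a) *A $C^1$ map spoils some $k$-test if and only if some continuous map avoids $\Gamma$.*

(b) *If a $C^2$ map spoils a $k$-test, then $\Gamma$ is avoided by maps that are $C^2$ near $Z$ and have arbitrarily small second derivatives on $Z$.*

(c) *Suppose $e_\lambda(p)$ is polynomial in $(\lambda,p)$, vanishes for $\lambda=0$, and avoids $\Gamma$ for all small $\lambda>0$. Then a polynomial map spoils a $k$-test.*

*Proof.* Let $h$ be a spoiling map of class $C^1$ or $C^2$, normalized as in (1). By the implicit function theorem its zeros near the origin form a graph $y=Y(t,w)$. Here $Y$ is of the same class, and $Y$ and $\partial Y/\partial t$ vanish at the origin. The zeros $(t,Y(t,t^2p),t^2p)$ equal $t\xi_0+o(t)$ uniformly in $p\in Z$. For small $t>0$ none of them can lie in $X$. Therefore
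$$e(p)=t^{-3}Y(t,t^2p)$$
avoids $\Gamma$. In the $C^2$ case its second derivatives are $O(t)$. This proves (b) and half of (a).

Suppose a continuous $e$ avoids $\Gamma$. Since $\Gamma$ is closed and $Z$ is compact, we may take $e$ smooth and of compact support in $E_l$. Put $h=y-t^3e(w/t^2)$ for $t>0$ and $h=y$ for $t\le0$. The first derivatives of $t^3e(w/t^2)$ are $O(t)$, so $h$ is $C^1$. It has no zero in $X$ with $t>0$. This proves (a).

For (c), take $h=y-t^3e_\lambda(w/t^2)$ with $\lambda=t^q$. If the integer $q$ is large, $h-y$ is a polynomial divisible by $t^3$. Again $h$ has no zero in $X$ with $t$ small and positive. ∎

LEMMA 4. *Let $k\ge2$. From a Diophantine equation one can construct $Z\subset E_5$ and $\Gamma$ as in Lemma 3 such that the equation has an integer solution if and only if some continuous map avoids $\Gamma$.*

*Proof.* Let $F$ be the free group on $\alpha,\beta$, and let $n_\alpha,n_\beta:F\to\mathbb Z$ be the exponent sums. Consider finite systems of conditions
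$$\Lambda=1,\qquad n_\alpha(\Lambda)=0,\qquad n_\beta(\Lambda)=0,\tag{2}$$
where each $\Lambda$ is a word in $\alpha$, $\beta$ and unknowns $\gamma_1,\gamma_2,\ldots\in F$.

Represent each integer unknown as $n_\alpha$ of an unknown of $F$. Linear equations with integer coefficients are then conditions of the second type. For multiplication, require that $\gamma_1$ commute with $\alpha$, that $\gamma_2$ commute with $\alpha\beta$, that $\gamma_3$ commute with $\gamma_1\beta$, and that $n_\beta(\gamma_2\gamma_3^{-1})=0$. An element of a free basis generates its own centralizer. So the solutions are exactly
$$\gamma_1=\alpha^a,\qquad\gamma_2=(\alpha\beta)^b,\qquad\gamma_3=(\alpha^a\beta)^b\qquad(a,b\in\mathbb Z),$$
and $n_\alpha$ takes the values $a,b,ab$ on them. The Diophantine equation is therefore equivalent to a system (2).

Take a wedge of circles labelled $\alpha,\beta,\gamma_1,\gamma_2,\dots$, and attach one disc along the word of each condition. Triangulate this two-dimensional complex and embed it in $E_5$ as $Z$. Let $Z_\alpha$ be the union of the wedge and the discs of the first and second types. Let $Z_\beta$ be the union of the wedge and the discs of the first and third types.

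Choose distinct rational points $\omega_\alpha,\omega_\beta$ in the open unit disc $\Delta\subset E_2$. Identify $F$ with the fundamental group of $\Delta\setminus\{\omega_\alpha,\omega_\beta\}$ by a rational piecewise linear map $\iota$ of the circles $\alpha\cup\beta$ onto a figure eight. Do this so that $n_\alpha,n_\beta$ are the winding numbers about $\omega_\alpha,\omega_\beta$. Let $\eta>0$ be rational and less than the distance from the figure eight to these points and to the unit circle.

Write $y'=(y_1,y_2)$. Let $\Gamma$ consist of the $(y,z)$ satisfying at least one of the following:

- $|y|\ge1$;
- $z\in Z_\alpha$ and $y'=\omega_\alpha$;
- $z\in Z_\beta$ and $y'=\omega_\beta$;
- $z\in\alpha\cup\beta$ and $|y'-\iota(z)|\ge\eta$.

Suppose $e$ avoids $\Gamma$. Then $e'=(e_1,e_2)$ maps the wedge into the twice punctured disc, and on $\alpha\cup\beta$ it is homotopic to $\iota$ along segments. Move the base point along this homotopy. The circles $\gamma_i$ then define elements of $F$, and the attached discs show that they satisfy (2).

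Conversely, given a solution, define $e'$ on the wedge by $\iota$ and by loops representing the $\gamma_i$. According to its type, the boundary of each disc is contractible in $\Delta\setminus\{\omega_\alpha,\omega_\beta\}$, in $\Delta\setminus\{\omega_\alpha\}$, or in $\Delta\setminus\{\omega_\beta\}$. Extend $e'$ accordingly. Then $e=(e',0)$ avoids $\Gamma$. ∎

The maps that avoid this $\Gamma$ cannot tend to zero, so Lemma 3(c) does not apply to it. The next construction is invariant under a scaling near $y=0$, and it carries its information in a gradient.

LEMMA 5. *Let $k\ge2$. From a normalized triple with $M\subset E_9$ and $\varphi:A\to S^2$ one can construct $Z\subset E_{12}$ and $\Gamma$ as in Lemma 3 with the following properties. If $\Gamma$ is avoided by a $C^2$ map with sufficiently small second derivatives, then $\varphi$ extends. If $\varphi$ extends, there is a family $e_\lambda$ as in Lemma 3*(c).

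*Proof.* Let $Z$ consist of the pairs $(z,\zeta)$ with $z\in M$, $\zeta\in E_3$ and $|\zeta|\le1$. Let $\theta_1,\dots,\theta_4\in S^2$ be the vertices of a regular tetrahedron with algebraic coordinates. They sum to zero, and any three are linearly independent. Put
$$\Theta(z)=\{\theta_1,\dots,\theta_4\}\quad(z\notin A),\qquad\Theta(z)=\{\theta_1,\dots,\theta_4,\varphi(z),-\varphi(z)\}\quad(z\in A).$$
The graph of $\Theta$ is compact. Let $\Gamma$ be the closed set of all $(y,z,\zeta)$ satisfying at least one of the following:

- $|y|\ge1$;
- $\zeta=0$ and $y_2\le0$;
- $\zeta=0$, $y_2\ge0$ and $2y_1\ge y_2^{3/4}$;
- $\zeta=s\theta$, $y_2=s^2$ and $y_1\le s^{3/2}$, for some $\theta\in\Theta(z)$ and $s\in[0,1]$.

Suppose $e$ avoids $\Gamma$, and that the second derivatives of its components $e_1,e_2$ in unit directions are at most $1/5$ in absolute value. Let $a(z)$ and $b(z)$ be the gradients of $e_1$ and $e_2$ with respect to $\zeta$ at $(z,0)$. We claim that
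$$\theta\in\Theta(z)\ \text{ and }\ b(z)\cdot\theta=0\quad\text{imply}\quad a(z)\cdot\theta>0.\tag{3}$$
Since $e_2(z,0)>0$ and $e_2(z,\theta)<1$, there is $s\in(0,1)$ with $e_2(z,s\theta)=s^2$. Then $e_1(z,s\theta)>s^{3/2}$. If $b(z)\cdot\theta=0$ and $a(z)\cdot\theta\le0$, Taylor's formula gives
$$e_2(z,0)\le1.1\,s^2,\qquad e_1(z,0)>s^{3/2}-0.1\,s^2\ge0.9\,s^{3/2}.$$
Hence $2e_1(z,0)>e_2(z,0)^{3/4}$, which is excluded. This proves (3).

Because the $\theta_i$ sum to zero, (3) shows that $b(z)\ne0$ on $M$. Applied to $\pm\varphi(z)$, it shows that $b(z)\cdot\varphi(z)\ne0$ on $A$. This product has constant sign, since $A$ is connected. So the restriction of $b$ or of $-b$ to $A$ is homotopic to $\varphi$ in $E_3\setminus\{0\}$, and $\varphi$ extends.

Conversely, let $b:M\to S^2$ extend $\varphi$. For fixed $z$, the convex hull of $\{\theta\in\Theta(z):b(z)\cdot\theta\ge0\}$ does not contain zero. Indeed, a vanishing convex combination could involve only vectors orthogonal to $b(z)$. These are at most two of the $\theta_i$, and they are linearly independent. So some vector has a positive product with each member of this set. By compactness of the graph of $\Theta$, the same vector serves for all nearby $z$.

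A partition of unity now gives a continuous $a:M\to E_3$ such that $\max(a(z)\cdot\theta,\,-b(z)\cdot\theta)>0$ on the graph of $\Theta$. Approximate $a$ and $b$ by polynomial maps and rescale $a$. We obtain polynomial maps $a,b$ and a number $\eta>0$ such that $|b|\le2$ on $M$ and
$$a(z)\cdot\theta\ge2\quad\text{or}\quad b(z)\cdot\theta\le-\eta\qquad\text{whenever }\theta\in\Theta(z).\tag{4}$$
For a constant $c\ge1$ put
$$e_\lambda(z,\zeta)=\Big(\tfrac14\lambda^3+c\lambda\,a(z)\cdot\zeta,\ \ \lambda^4+c^2\lambda^2\,b(z)\cdot\zeta,\ \ 0,\dots,0\Big).$$
For small $\lambda>0$ this avoids the first three parts of $\Gamma$. For the fourth, write $s=\lambda^2\tau$ with $\tau\ge0$. We must show that
$$\tau^2=1+c^2\tau\,b(z)\cdot\theta\quad\text{implies}\quad\tfrac14+c\tau\,a(z)\cdot\theta>\tau^{3/2}.$$
The equation gives $\tau\le1+2c^2\le3c^2$, so $\tau^{3/2}\le2c\tau$. This settles the first case of (4). In the second case the equation gives $\tau\le1/(\eta c^2)$. Then $c\tau|a(z)|+\tau^{3/2}<1/4$ for all $z\in M$, provided $c$ was chosen large enough. ∎

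*Proof of Theorem 2.* In each case Lemma 1 shows that $T(X)$ is a subspace of dimension $k+1$. A rational description of $X$ can be computed by Tarski's theorem.

Part (a) follows from Lemma 2 and the result of [12] with $d=k-1$. Here $M\subset E_{4k-3}$ and $n=1+k+(4k-3)+k^2$.

Part (b) follows from the proposition, Lemmas 3(a) and 4, and the unsolvability of Hilbert's tenth problem [18].

For part (c), use the result of [12] with $d=2$, the set $\Gamma$ of Lemma 5, and Lemma 3. If $\varphi$ extends, a polynomial map spoils a test. If it does not, no $C^2$ map spoils a test. So for every class between $\mathcal P$ and $C^2$, the property holds exactly when $\varphi$ does not extend. ∎

The solvable Diophantine equations can be listed by an algorithm. So can the extendable triples, by simplicial approximation. Since both problems are undecidable, the remaining instances cannot be listed. This proves Remark 3.

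## 4. QUALIFICATION OF THE SET

We now give conditions on a semialgebraic set that are necessary and sufficient for (i)–(iii). The first covers differentiable functions and every $k\ge1$. The second covers $C^r$ functions and $k=1$.

We use Hardt's triviality theorem [19, Theorem 9.3.2]. *The parameter set of a semialgebraic family of pairs has a finite partition into connected semialgebraic pieces, over each of which the family is a product, up to a semialgebraic homeomorphism preserving the parameter.* The theorem holds over the real algebraic numbers, and being such a homeomorphism is a first order property. For our inputs the pieces and homeomorphisms can therefore be found by enumeration. Connected components, sample points and triangulations can also be computed [16].

For a $k$-test $(L,\xi)$ and positive $\varepsilon,\delta,t$, define the compact sets
$$W=\{x\in N(\xi,\varepsilon):\xi\cdot x=t,\ |Lx|\le\delta t\},\qquad B=\{x\in W:|Lx|=\delta t\}.$$
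Call $(L,\xi,\varepsilon,\delta,t)$ *inessential* if the restriction of $L$ to $B$ extends to a continuous map $W\to E_k\setminus\{0\}$. Otherwise call it *essential*.

Apply Hardt's theorem to the pairs $(W,B)$. A path in one piece gives a homotopy of the maps $B\to E_k\setminus\{0\}$. The pairs are triangulable, so extendability is constant on each piece. Thus *the inessential parameters form a semialgebraic set.*

THEOREM 3. *Let $X$ be closed and semialgebraic, and let $k\ge1$. Then $X$ has property $\mathrm{FJ}(k,\mathcal D)$ if and only if for each $k$-test $(L,\xi)$ and each $\varepsilon>0$ there is $\eta>0$ such that $(L,\xi,\varepsilon,\delta,t)$ is essential for all $\delta,t\in(0,\eta)$.*

*Proof.* Suppose $h$ spoils $(L,\xi)$ and has no zero in $N(\xi,\varepsilon)$. Given $\delta>0$, we have $|h-L|<\delta t/2$ on $W$ for all small $t$. Then
$$Lx+\min\Big(1,\ 2-\frac{2|Lx|}{\delta t}\Big)\big(h(x)-Lx\big)$$
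has no zero in $W$ and equals $Lx$ on $B$. So the stated condition fails.

Conversely, suppose it fails for $(L,\xi)$ and $\varepsilon$. Then $(0,0)$ lies in the closure of the semialgebraic set of inessential $(\delta,t)$. By the curve selection lemma [19], there is a continuous semialgebraic function $\delta(t)>0$ on some interval $(0,t_0]$, tending to zero with $t$, such that each $(\delta(t),t)$ is inessential.

Let $(\widehat W,\widehat B)$ be the union of the corresponding pairs. After decreasing $t_0$, Hardt's theorem identifies it with the product of $(0,t_0]$ and the pair at $t_0$. Apply the homotopy extension property successively on the intervals $[2^{-j-1}t_0,2^{-j}t_0]$. This extends $L$ from $\widehat B$ to a continuous map $H:\widehat W\to E_k\setminus\{0\}$. Normalize it so that $|H(x)|=\delta(t)t$, where $t=\xi\cdot x$.

Let $N_0$ be the compact set $\{x\in N(\xi,\varepsilon):\xi\cdot x\le t_0\}\cup\{0\}$, and put $H=L$ on $N_0\setminus\widehat W$. Then $H$ is continuous on $N_0$, vanishes only at the origin, and satisfies $|H(x)-Lx|\le2\delta(t)t$. So $(H(x)-Lx)/|x|$, given the value zero at the origin, is continuous on $N_0$. Extend this quotient to $E_n$ by Tietze's theorem. This extends $H$ continuously, with $H(x)=Lx+o(|x|)$.

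Finally, choose $h$ smooth on $E_n\setminus\{0\}$ with
$$|h(x)-H(x)|<\min\big(|x|^2,\ |H(x)|+\operatorname{dist}(x,N_0)\big).$$
This is possible because the right side is continuous and positive there. Put $h(0)=0$. Then $h$ is of class $\mathcal D$ and spoils the test. ∎

We turn to one constraint of class $C^r$. Fix a 1-test $(L,\xi)$, a number $\varepsilon>0$, and a partition of $N(\xi,\varepsilon)$ into two unions of connected components $N_+$ and $N_-$, possibly empty. Fix also a polynomial $q$ of degree at most $r$ with $q(0)=0$ and $Dq(0)=L$. For $t>0$, let $\nu(t)$ be the infimum of the $C^{r-1,1}(E_n)$ norms of the functions $H$ satisfying
$$\pm\big(t^{-r}q(tx)+H(x)\big)\ge0\qquad\text{whenever }\tfrac12\le|x|\le2\text{ and }tx\in N_\pm.\tag{5}$$

THEOREM 4. *Let $X$ be closed and semialgebraic, and let $1\le r<\infty$. Then $X$ has property $\mathrm{FJ}(1,C^r)$ if and only if there is no choice of $L,\xi,\varepsilon,N_\pm,q$ for which $\nu(t)\to0$ as $t\downarrow0$.*

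*Proof.* Suppose a $C^r$ function $h$ spoils a test. Partition $N(\xi,\varepsilon)$ by the sign of $h$, and let $q$ be the Taylor polynomial of $h$ of order $r$. Multiply $t^{-r}(h-q)(tx)$ by a fixed smooth cutoff equal to 1 on $|x|\le2$. The product satisfies (5), and its norm tends to zero.

Conversely, suppose $\nu(t)\to0$. For $t=2^{-j}$ and large $j$, choose $H_j$ satisfying (5), with norms tending to zero. The two sets of points $x$ occurring in (5) are compact and disjoint. Add to $H_j$ a small positive multiple of a smooth function of compact support that equals $\pm1$ on them, and then mollify. We may thus assume that $H_j$ is smooth, satisfies (5) strictly, and tends to zero in $C^r$.

Let $\chi\ge0$ be smooth and supported in $\frac12\le|x|\le2$, with $\sum_{j\in\mathbb Z}\chi(2^jx)=1$ for $x\ne0$. Summing over large $j$, put
$$h(x)=q(x)+\sum_j2^{-jr}\chi(2^jx)H_j(2^jx).$$
The derivatives of order $i\le r$ of the sum are $o(|x|^{r-i})$. So $h$ is $C^r$ and $Dh(0)=L$. For small $x\ne0$, the value $h(x)$ is a convex combination of numbers $q(x)+2^{-jr}H_j(2^jx)$. These are positive if $x\in N_+$ and negative if $x\in N_-$. Hence $h$ spoils the test. ∎

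To make Theorem 4 effective we use the finiteness principle of Fefferman, Israel and Luli [20]. *There are an integer $\kappa$ and a constant $C$, depending only on $r$ and $n$, with the following property. Let a closed interval $I(x)$, possibly unbounded, be given for each $x$ in a set $Y\subset E_n$. Suppose that on each subset of $Y$ with at most $\kappa$ points, the conditions $H(x)\in I(x)$ are met by a function of $C^{r-1,1}$ norm at most 1. Then they are met on all of $Y$ by a function of norm at most $C$.* The integer $\kappa$ is given by an explicit formula; see also [21].

*Proof of Theorem 1.* The negative statements are contained in Theorem 2, and the case $k=0$ is Remark 1.

Let $\mathcal C=\mathcal D$, and let $k$ be 1 or a positive even number. Extendability of a simplicial map into $S^{k-1}$ over a finite complex is then decidable. For $k\le2$ this is elementary [11], and for even $k\ge4$ it is Vokřínek's theorem [13].

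The set of tests is semialgebraic and can be computed. Compute a Hardt partition for the pairs $(W,B)$, and choose an algebraic point in each piece. Triangulate the pair at that point. Project $L|_B$ radially onto the boundary of the cross-polytope, and subdivide until this map has a simplicial approximation. The star condition for this is a first order statement. Now decide extendability. In this way we obtain a semialgebraic description of the essential parameters. The condition of Theorem 3 becomes a first order sentence, and Tarski's algorithm decides it.

Finally let $\mathcal C=C^r$ and $k=1$. Apply Hardt's theorem to the sets $N(\xi,\varepsilon)$. Over each piece, the possible partitions $N_\pm$ form finitely many semialgebraic families, which can be computed.

Consider prescribed values on a finite set $Y$. By Whitney's extension theorem [22], the least $C^{r-1,1}$ norm of a function with these values is comparable, with constants depending only on $r$ and $n$, to the least $\mu$ with the following property. There are polynomials $q_x$ $(x\in Y)$ of degree less than $r$, with $q_x(x)$ equal to the prescribed value, such that
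$$|\partial^\alpha q_x(x)|\le\mu,\qquad|\partial^\alpha(q_x-q_{x'})(x)|\le\mu\,|x-x'|^{r-|\alpha|}\qquad(x,x'\in Y,\ |\alpha|<r).\tag{6}$$

By the finiteness principle, $\nu(t)\to0$ is therefore equivalent to the following statement. For each $\mu>0$, for all sufficiently small $t$, and for each set $Y$ of at most $\kappa$ points occurring in (5), there are polynomials satisfying (6) whose values $H(x)=q_x(x)$ satisfy (5) on $Y$. This is a first order condition on $L,\xi,\varepsilon$ and the coefficients of $q$. So the condition of Theorem 4 is a first order sentence, and it is decidable. ∎

## REFERENCES

1. O. L. Mangasarian and S. Fromovitz, The Fritz John necessary optimality conditions in the presence of equality and inequality constraints, *J. Math. Anal. Appl.* **17** (1967), 37–47.
2. H. Halkin, Implicit functions and optimization problems without continuous differentiability of the data, *SIAM J. Control* **12** (1974), 229–236.
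3. M. S. Bazaraa and J. J. Goode, Necessary optimality criteria in mathematical programming in the presence of differentiability, *J. Math. Anal. Appl.* **40** (1972), 609–621.
4. V. G. Boltyanskii, The method of tents in the theory of extremal problems, *Russian Math. Surveys* **30**, No. 3 (1975), 1–54.
5. M. Palladino and F. Rampazzo, A geometrically based criterion to avoid infimum gaps in optimal control, *J. Differential Equations* **269** (2020), 10107–10142.
6. F. H. Clarke, "Optimization and Nonsmooth Analysis," Wiley, New York, 1983.
7. H. J. Sussmann, Set separation, approximating multicones, and the Lipschitz maximum principle, *J. Differential Equations* **243** (2007), 448–488.
8. A. Bressan, On the intersection of a Clarke cone with a Boltyanskii cone, *SIAM J. Control Optim.* **45** (2007), 2054–2064.
9. M. Motta, M. Palladino, and F. Rampazzo, Minimizers that are not impulsive minimizers and higher order abnormality, arXiv:2603.11302, 2026.
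10. F. J. Gould and J. W. Tolle, A necessary and sufficient qualification for constrained optimization, *SIAM J. Appl. Math.* **20** (1971), 164–172.
11. P. Franek and M. Krčál, Robust satisfiability of systems of equations, *J. ACM* **62** (2015), Article 26.
12. M. Čadek, M. Krčál, J. Matoušek, L. Vokřínek, and U. Wagner, Extendability of continuous maps is undecidable, *Discrete Comput. Geom.* **51** (2014), 24–66.
13. L. Vokřínek, Decidability of the extension problem for maps into odd-dimensional spheres, *Discrete Comput. Geom.* **57** (2017), 1–11.
14. J. R. Büchi and S. Senger, Definability in the existential theory of concatenation and undecidable extensions of this theory, *Z. Math. Logik Grundlag. Math.* **34** (1988), 337–342.
15. L. Ciobanu and A. Garreta, Group equations with abelian predicates, *Int. Math. Res. Not.* (2024).
16. S. Basu, R. Pollack, and M.-F. Roy, "Algorithms in Real Algebraic Geometry," 2nd ed., Springer, Berlin, 2006.
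17. J.-P. Aubin and A. Cellina, "Differential Inclusions," Springer, Berlin, 1984.
18. Yu. V. Matiyasevich, "Hilbert's Tenth Problem," MIT Press, Cambridge, MA, 1993.
19. J. Bochnak, M. Coste, and M.-F. Roy, "Real Algebraic Geometry," Springer, Berlin, 1998.
20. C. Fefferman, A. Israel, and G. K. Luli, Finiteness principles for smooth selection, *Geom. Funct. Anal.* **26** (2016), 422–477.
21. F. Jiang, G. K. Luli, and K. O'Neill, On the shape fields finiteness principle, *Int. Math. Res. Not.* (2022).
22. E. M. Stein, "Singular Integrals and Differentiability Properties of Functions," Chapter VI, Princeton University Press, Princeton, NJ, 1970.
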